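\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{{\bf (End of Proof)}}

\title{Minimax Accuracy of Latent-Variable Estimation\\
in Gaussian Mixtures of Every Size and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\sloppy
\maketitle

\begin{abstract}
Clustering with a mixture model requires an estimate of the distribution of the unobservable labels.
The Kullback-Leibler error of this estimate has been analyzed for a fixed true parameter,
which leaves open what accuracy can be guaranteed when the parameter is unknown.
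This paper determines the minimax error for Gaussian location mixtures
with any number $K$ of components in any dimension $M$,
with no condition on the separation or on the mixing ratios.
The error is $(\mu+o(1))\ln n/n$, where
\begin{align*}
2\mu=K(M+1)-\min_{J\ge1}\frac1J\bigg\{MK+\binom{M+J}{M+1}\bigg\},
\end{align*}
and the Bayes method with a Dirichlet prior of hyperparameter $(M+1)/2$ attains it.
The main step is a sharp bound on the volume of the set of mixtures whose moments are nearly prescribed.
\end{abstract}

\section{Introduction}
A mixture model has two uses: it predicts new observations, and it attaches labels to those already given.
Yamazaki \cite{Y14} made the second use accessible to asymptotic theory.
He measured the error by the Kullback-Leibler divergence, per label,
between the true and the estimated joint distributions of the $n$ labels.
For a regular true parameter he showed that the Bayes error is asymptotically
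$\ln\det[I_{XY}I_X^{-1}]/(2n)$, where $I_{XY}$ and $I_X$ are the Fisher information matrices
with and without the labels, and that the maximum likelihood method is less accurate.
He later treated true parameters with redundant components \cite{Y16}.
The order then becomes $\ln n/n$, and the coefficient is a difference of two
learning coefficients in the sense of Watanabe \cite{Wat}.

These results concern particular methods at a fixed true parameter.
The regular formula diverges as components approach each other,
and the singular formula describes exact coincidence only.
Neither tells us how accurate any method can be when the clusters may overlap,
or which method is best.
For the estimation of the mixing distribution, the corresponding minimax question
was answered in \cite{HK,WY,DWYZ},
and the worst-case rate turned out to differ from the pointwise one.
For logarithmic loss, minimax risk is known to be governed by mutual information \cite{CB,HO,Kom}.
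To obtain a number from this principle, one must measure the largest set of parameters
that unlabeled data cannot tell apart.
At a fixed center, such volumes lead to the Vandermonde matrix-type singularities of Aoyagi \cite{Aoy}.
Here the center is free to move with $n$.

The present paper solves the minimax problem for all Gaussian location mixtures.
It makes three contributions:
(1) the leading term of the minimax error is obtained in closed form for every $K$ and $M$;
(2) one explicit prior, independent of $n$, is shown to attain it;
(3) the largest prior volume of a Hellinger ball is determined, again for every $K$ and $M$.
The third item carries the difficulty. Its hardest range is that of many components in high dimension,
where the moment equations far outnumber the mixing ratios
and must be solved nonlinearly for the means.

Section \ref{sec:def} defines the model and the error function.
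Section \ref{sec:main} states the results.
Section \ref{sec:disc} discusses them, and Section \ref{sec:conc} concludes.

\section{Formal Definitions of the Model and the Error Function}
\label{sec:def}
Let $K\ge2$ and $M\ge1$, and let $B\subset\mathbb{R}^M$ be a closed ball of positive radius about the origin.
The observable variable is $x\in\mathbb{R}^M$, the latent variable is $y\in\{1,\dots,K\}$, and
\begin{align*}
p(x,y|w)=a_y(2\pi)^{-M/2}\exp(-|x-b_y|^2/2).
\end{align*}
The parameter $w=(a,b)$ ranges over the set $W$ given by $a_k\ge0$, $\sum_ka_k=1$ and $b_k\in B$.
Its dimension is $d=K(M+1)-1$.
The data $(X^n,Y^n)$ are $n$ independent pairs from $p(x,y|w^*)$, and only $X^n$ is observed.

\begin{definition}[The minimax error]
An estimation method is any conditional distribution $\hat p(Y^n|X^n)$.
Its error, which is the Type-I error of \cite{Y14}, and the minimax error are
\begin{align*}
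D(n;w^*,\hat p)=\frac1nE_{w^*}\bigg[\ln\frac{p(Y^n|X^n,w^*)}{\hat p(Y^n|X^n)}\bigg],\qquad
D^*(n)=\inf_{\hat p}\sup_{w^*\in W}D(n;w^*,\hat p).
\end{align*}
\end{definition}

\begin{definition}[The Bayes method]
For a prior $\pi$, let $Z(X^n,Y^n)=\int\prod_ip(x_i,y_i|w)\,\pi(dw)$ and $Z(X^n)=\sum_{Y^n}Z(X^n,Y^n)$.
The Bayes method is $\hat p_\pi(Y^n|X^n)=Z(X^n,Y^n)/Z(X^n)$.
\end{definition}

We write $\varphi$ for the prior on $W$ with density proportional to $\prod_ka_k^{(M-1)/2}$.
This is the Jeffreys prior of the complete data.
Under it the means are uniform and the mixing ratios are Dirichlet with hyperparameter $(M+1)/2$.

Let $H_X(w,w')$ be the $L^2$ distance between $\sqrt{p(x|w)}$ and $\sqrt{p(x|w')}$,
and let $\KL_X(w,w')$ be the Kullback-Leibler divergence.
We define $H_{XY}$ and $\KL_{XY}$ in the same way from $p(x,y|w)$.
The largest volume of a Hellinger ball is
\begin{align*}
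V(\eps)=\sup_{w^*\in W}\varphi\{w:H_X(w^*,w)\le\eps\}.
\end{align*}

\section{Asymptotic Analysis of the Minimax Error}
\label{sec:main}
For positive integers $J$, put
\begin{align*}
K_J=\binom{M+J}{M+1},\qquad
\rho=\min_{J\ge1}\frac{MK+K_J}{J},\qquad
\mu=\frac{K(M+1)-\rho}{2}.
\end{align*}
The minimum is attained when $K_{J-1}\le K\le K_J$.

\begin{theorem}[The minimax error]
\label{th:minimax}
For all $K$ and $M$,
\begin{align*}
D^*(n)=\mu\frac{\ln n}{n}+o\bigg(\frac{\ln n}{n}\bigg).
\end{align*}
The worst-case error $\sup_{w^*}D(n;w^*,\hat p_\varphi)$ of the Bayes method has the same asymptotic form.
\end{theorem}

\begin{theorem}[The volume of indistinguishable parameters]
\label{th:volume}
For all $K$ and $M$, $V(\eps)=\eps^{\rho-1+o(1)}$ as $\eps\to0$.
\end{theorem}

Both theorems are proved in the appendix, and Table \ref{tab:mu} lists some values of $\mu$.
The integer $J$ describes a least favorable situation:
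all the means lie within a distance of order $n^{-1/(2J)}$ of one point.
The unlabeled data then reveal only the moments of degree less than $J$.
The lower bound on $V$ follows from counting these moments.
The upper bound says that no other arrangement, such as nested clusters,
means near an algebraic variety, or very small mixing ratios, hides more.

\begin{table}[t]
\centering
\caption{The coefficient $\mu$ of $\ln n/n$ in the minimax error}
\label{tab:mu}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & $K=2$ & $K=3$ & $K=5$ & $K=10$ & $K=20$\\
\hline
$M=1$ & $3/4$ & $3/2$ & $19/6$ & $15/2$ & $199/12$\\
\hline
$M=2$ & $1$ & $2$ & $25/6$ & $10$ & $45/2$\\
\hline
$M=3$ & $5/4$ & $5/2$ & $5$ & $25/2$ & $225/8$\\
\hline
\end{tabular}
\end{table}

The next corollary shows that $\mu$ cannot in general be found by maximizing
the pointwise coefficients of $\hat p_\varphi$.

\begin{corollary}
\label{cor:point}
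Let $\mu_0=(K-1)(M+2)/4$. For every fixed $w^*\in W$,
\begin{align*}
D(n;w^*,\hat p_\varphi)\le(\mu_0+o(1))\frac{\ln n}{n}.
\end{align*}
Moreover, $\mu=\mu_0$ if $K\le M+2$, and $\mu>\mu_0$ if $K\ge M+3$.
\end{corollary}
The appendix contains the proof.

\section{Discussion}
\label{sec:disc}
\subsection{The Value of Unlabeled Data}
Learning all the parameters from complete data costs $(d/2)\ln n$ in total.
The ratio $2\mu/d$ is the part of this cost that remains, in the worst case, after $X^n$ has been seen.
For fixed $M$ we have $\rho=O(K^{M/(M+1)})$, so the ratio tends to one as $K$ grows.
If $M$ grows and $K\approx M^\beta$ with a non-integer $\beta>0$, the formula gives
\begin{align*}
\frac{2\mu}{d}\to1-\frac{1}{\lceil\beta\rceil+1}.
\end{align*}
The ratio therefore climbs through the values $1/2,2/3,3/4,\dots$
as the number of clusters passes successive powers of the dimension.

\subsection{Comparison with Factorized Methods}
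Label switching does not affect Theorem \ref{th:minimax}.
Suppose that a method is scored under its best relabeling.
Its average over all relabelings then has an ordinary error that is larger by at most $(\ln K!)/n$.

The maximum likelihood and the mean-field variational Bayes methods
return a product $\prod_i\hat p_i(y_i|X^n)$.
No such method is uniformly consistent, even under its best relabeling.
Indeed, let all the means be zero, so that the law of $X^n$ does not depend on $a$,
and let $v=\max_yn^{-1}\sum_i\hat p_i(y|X^n)$.
By convexity and Pinsker's inequality, the loss is at least $1-v$ when $a=(1,0,\dots,0)$,
and at least $2(v-1/K)^2$ when $a$ is uniform.
The sum is at least $3/8$, so the worst-case error is at least $3/16$ for every $n$.
In the worst-case sense, this confirms the expectation in \cite{Y14}
that the variational method is less accurate than the Bayes method.

\subsection{Relation to Other Problems}
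For $M=1$, a minimum of the same form as $\rho$ appears in the pointwise calculations of \cite{Aoy}.
At $K=K_J$, our upper bound is a counterpart, for positive weights,
of the convergence of the singular integral in Tarry's problem.
For that integral, sharp exponents in one and two variables are given in \cite{ACK,BGZZ}.

Several tools of the proof are borrowed.
Bounding singularities through jets, point counts and degenerations follows \cite{Mus,AA,GH}.
The two reductions of Lemma \ref{lem:moves} are modeled on the tropical method for secant varieties \cite{Dra}
and on the Horace method \cite{Hir}.
Those methods compute generic ranks.
Lemma \ref{lem:dil}, which rests on Deligne's theory of weights, allows us to use them for volumes.
The ellipsoid of Lemma \ref{lem:bal} is essentially the scatter estimate of \cite{KT}.

\section{Conclusions}
\label{sec:conc}
We found the leading term of the minimax error of label estimation
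for Gaussian location mixtures of every size and dimension, together with a prior that attains it.
When $K\ge M+3$, the worst-case coefficient of this Bayes method
exceeds its coefficient at every fixed true parameter.
The analysis keeps $K$, $M$ and $B$ fixed as $n$ grows.
It does not give the lower-order terms, and it does not cover unknown covariances.

\appendix
\section*{Appendix}
We first derive Theorem \ref{th:minimax} and the corollary from Theorem \ref{th:volume}.
The rest of the appendix proves Theorem \ref{th:volume}.

The symbols $\lesssim$ and $\asymp$ hide constant factors, and $\lessapprox$ hides a uniform factor $\eps^{-o(1)}$.
A positive quantity is \emph{moderate} if it lies between two fixed powers of $\eps$.
Lebesgue measure is written $|\cdot|$. We put
\begin{align*}
N=M+1,\quad r_j=\binom{M+j}{M},\quad s_k=\sqrt{a_k},\quad
u_k=s_k(1,b_k)\in\mathbb{R}^N,\quad m_\alpha=\sum_ka_kb_k^\alpha .
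\end{align*}
Then $K_j=jr_j/N$ and $r_j-r_{j-1}=(M/j)(K_j-K_{j-1})$.
In the coordinates $u$, the prior $\varphi$ is proportional to the surface measure on $\sum_ks_k^2=1$.

We use the following result \cite[Theorem 4.2]{DWYZ}. Uniformly on $W\times W$,
\begin{align}
H_X(w,w')^2\asymp\KL_X(w,w')\asymp\sum_{|\alpha|\le2K-1}\{m_\alpha(w)-m_\alpha(w')\}^2.\label{eq:mom}
\end{align}
In addition, $|m_\alpha(w)-m_\alpha(w')|\lesssim H_X(w,w')$ for each $\alpha$,
because $m_\alpha$ is the mean of a Hermite polynomial whose second moment is bounded on $W$.

\subsection*{Proof of Theorem \ref{th:minimax}}
We first check that, uniformly in $w^*$,
\begin{align}
\varphi\{H_{XY}(w^*,w)\le\eps\}\lesssim\eps^d\lesssim\varphi\{\KL_{XY}(w^*,w)\le\eps^2\}.\label{eq:xy}
\end{align}
The first inequality follows from
\begin{align*}
H_{XY}^2=\sum_k\Big\{(s_k-s_k^*)^2+2s_ks_k^*\big(1-e^{-|b_k-b_k^*|^2/8}\big)\Big\}\gtrsim\sum_k|u_k-u_k^*|^2.
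\end{align*}
For the second, let $a_K^*$ be the largest ratio.
Take $s_k\in[s_k^*+\eps,s_k^*+2\eps]$ for $k<K$, and $|b_k-b_k^*|\le\eps/s_k$ for all $k$.
This set has mass $\gtrsim\eps^d$, and on it
$\KL_{XY}\le\sum_k\{(a_k-a_k^*)^2/a_k+a_k^*|b_k-b_k^*|^2/2\}\lesssim\eps^2$.

For a prior $\pi$, let $F_X$ be the divergence of $p(X^n|w^*)$ from $Z(X^n)$,
and define $F_{XY}$ likewise. The chain rule gives $nD(n;w^*,\hat p_\pi)=F_{XY}-F_X$.
Let $\eps_n=n^{-1/2}\ln n$ and $\eta_n=e^{-(\ln n)^2/4}$.
For either kind of data, any $C>0$ and all large $n$,
\begin{align}
-\ln\big(\pi\{H\le\eps_n\}+\eta_n\big)-2\le F\le C-\ln\pi\{\KL\le C/n\}.\label{eq:F}
\end{align}
The upper bound is Jensen's inequality after restricting $\pi$ to the indicated set.
For the lower bound, cover $\{H>\eps_n\}$ by $n^{O(1)}$ Hellinger balls of radius $n^{-1/2}$.
A convex set of densities at distance $H$ from the truth can be tested against it
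with both errors at most $e^{-nH^2/2}$ \cite[Chapter 16]{LC}.
Combining these tests gives an event of true probability at least $1-\eta_n$
whose probability under $Z$ is at most $\pi\{H\le\eps_n\}+\eta_n$.
The data processing inequality for this event gives the bound.

Take $\pi=\varphi$. By Eqs.~\ref{eq:xy} and \ref{eq:F} and Theorem \ref{th:volume}, uniformly in $w^*$,
\begin{align}
nD(n;w^*,\hat p_\varphi)\le\frac d2\ln n+\ln\big(\varphi\{H_X\le\eps_n\}+\eta_n\big)+O(1)
\le(\mu+o(1))\ln n.\label{eq:up}
\end{align}
Next, let $\pi$ be $\varphi$ conditioned on an $H_X$-ball of radius $n^{-1/2}$
and mass at least $V(n^{-1/2})/2$.
For $w^*$ in this ball, Eqs.~\ref{eq:mom}--\ref{eq:F} give $F_X=O(1)$ and
\begin{align*}
F_{XY}\ge\ln V(n^{-1/2})-d\ln\eps_n-O(1)=(\mu+o(1))\ln n.
\end{align*}
The method $\hat p_\pi$ minimizes the $\pi$-average of the error,
so $nD^*(n)\ge(\mu+o(1))\ln n$.
\eop

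\subsection*{Proof of Corollary \ref{cor:point}}
Fix $w^*$ and suppose $H_X(w^*,w)\le\eps$. The moment bounds give
$\sum_ka_k\prod_l|b_k-b_l^*|^2\lesssim\eps$.
Hence each $s_kb_k$ is within $O(\sqrt\eps)$ of some $s_kb_l^*$, with a constant depending on $w^*$.
Given the other coordinates, the first moment determines the mean of the heaviest component up to $O(\eps)$.
The ball therefore has mass $O(\eps^{M(K+1)/2})$,
and the first inequality of Eq.~\ref{eq:up} gives the coefficient $\mu_0$.
This is the value of the formula for $\mu$ at $J=2$.
That choice is optimal for $K\le K_2=M+2$, and $J=3$ is strictly better for $K>M+2$.
\eop

\subsection*{Lemmas on Power Sums}
\begin{lemma}
\label{lem:dil}
Let $f:X\to\mathbb{C}^r$ and $g:Y\to\mathbb{C}^r$ be morphisms of complex varieties. The dimension of
\begin{align*}
Z_c=\{(x,x',y,y'):c\,(f(x)-f(x'))=g(y)-g(y')\}
\end{align*}
is the same for all positive integers $c$.
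\end{lemma}
{\bf Proof.}
Specialize the data to a finite field whose characteristic does not divide $c$,
preserving $\dim Z_1$ and $\dim Z_c$.
Let $\chi$ be a nontrivial additive character of the prime field.
For an extension $\mathbb{F}_q$ and $P\in\mathbb{F}_q^r$, put
\begin{align*}
U(P,q)=\Big|\sum_{x\in X(\mathbb{F}_q)}\chi(\mathrm{Tr}\,P\cdot f(x))\Big|^2,
\end{align*}
and define $U'$ in the same way from $g$.
The nonnegative function $T_c(P,q)=U(cP,q)U'(P,q)$ has sum $q^r\#Z_c(\mathbb{F}_q)$ over $P$.

Direct images with compact support of mixed sheaves are mixed,
and the irreducible constituents of a mixed lisse sheaf on a smooth variety are pure
\cite[3.3.1, 3.4.1]{Del}.
Thus the space of $P$ is a finite union of smooth connected strata $S$,
on each of which $T_1$ and $T_c$ are integer combinations
of trace functions of distinct irreducible pure lisse sheaves.
Let $2\omega$ be the largest weight occurring in $T_c$ on $S$, with $\omega=-\infty$ if there is none.
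Then $0\le T_c\lesssim q^\omega$.
By the trace formula and Schur's lemma, the Ces\`aro mean over the extensions of
$q^{-\dim S-2\omega}\sum_{P\in S}T_c^2$ tends to the sum of the squared coefficients of top weight,
which is positive. These two facts give
\begin{align*}
\limsup_q\ \log_q\sum_{P\in S(\mathbb{F}_q)}T_c(P,q)=\dim S+\omega.
\end{align*}
The part of top weight is nonzero at some point, so $\omega$ is also the maximum,
over the closed points $P$ of $S$, of the growth exponent $\limsup_q\log_qT_c(P,q)$.
By the Lang--Weil estimate, it remains to show that this exponent does not depend on $c$.

For $P$ defined over $\mathbb{F}_q$, we have $U(P,q^i)=\sum\pm\gamma^i$,
where the $\gamma$ are algebraic numbers all of whose conjugates have the same modulus.
The same holds for $U'$.
The sequence $U(cP,q^i)$ is the image of $U(P,q^i)$ under an automorphism $\sigma$ of $\overline{\mathbb{Q}}$
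with $\sigma\chi=\chi^c$.
Restrict $i$ to a residue class modulo the order of the torsion of the group
generated by all the eigenvalues involved.
Each sequence then corresponds to an element of the group ring of a torsion-free abelian group,
and its growth is given by the largest modulus in its support.
This modulus is preserved by $\sigma$.
It is multiplicative, because the group ring is a domain.
Hence $T_c$ and $T_1$ have the same growth on each class.
\eop

\medskip
Let $\cO=\mathbb{C}[[t]]$. The codimension of a set of arcs defined by finitely many coefficients
is computed after truncation at a sufficiently high order.
We repeatedly use upper semicontinuity of the local dimension of fibers.
In a one-parameter family of cones with a common vertex, it shows that
all but finitely many members have dimension at most that of any given member.
It also shows that no fiber of a homogeneous map is larger than the zero fiber.

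Let $\cA\subset\mathbb{Z}_{\ge0}^N$ consist of exponents of one degree $j$, and let $h\ge0$ be even.
Put $f_\alpha=\sum_{k=1}^h(-1)^kz_k^\alpha$ and $\deg_i\cA=\sum_{\alpha\in\cA}\alpha_i$.
We call $(\cA,h)$ \emph{good} if there is a constant $C$ such that, for all integers $\tau_\alpha$,
\begin{align*}
\operatorname{codim}\{z\in(\cO^N)^h:\ord f_\alpha\ge\tau_\alpha\text{ for all }\alpha\in\cA\}
\ge\sum_\alpha\tau_\alpha-C.
\end{align*}
The empty set is good. Goodness is preserved by shrinking $\cA$.
It is also preserved by increasing $h$, since additional points only move us to another fiber.

\begin{lemma}
\label{lem:moves}
Suppose that $h\ge\deg_i\cA$ for all $i$. Then $(\cA,h)$ is good in each of the following cases.
\begin{enumerate}
\item[(i)] A linearly independent subset $T\subset\cA$ is strictly separated from $\cA\setminus T$
by a hyperplane, and $(\cA\setminus T,h-2)$ is good.
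\item[(ii)] We have $h=h'+h''$, and the pairs $(\{\alpha-e_N:\alpha\in\cA,\alpha_N\ge1\},h')$
and $(\{\alpha\in\cA:\alpha_N=0\},h'')$ are good.
\end{enumerate}
\end{lemma}
{\bf Proof.}
We first reduce to $z_k\in(1+t\cO)^N$.
Fix $\tau$ and work over a finite field of large characteristic.
The proportion of solutions is the average of $|F|^h$ over additive characters,
where $F$ is the normalized character sum of one point $z$.
Split $F$ according to the orders $v_i$ and the leading coefficients of the coordinates of $z$.
Coordinates of order at least $\max(0,\max\tau_\alpha)$ do not affect the equations,
and may be assigned exactly that order.
For given $v$, the pieces have the same $L^h$ norm,
since multiplying the coordinates by constants only rescales the equations.
By Minkowski's inequality and the Lang--Weil estimate,
we lose a bounded codimension by assuming $z_{ki}\in t^{v_i}(1+t\cO)$ with one $v$ for all $k$.
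This restriction has codimension at least $h\sum_iv_i$.
Dividing by $t^{v}$ lowers $\sum\tau_\alpha$ by $\sum_iv_i\deg_i\cA$, which is no larger.
So we may take $v=0$.

(i) By Lemma \ref{lem:dil}, we may multiply $z_2^\alpha-z_1^\alpha$ by any positive integer $c$.
Divide all the points by $z_1$ coordinatewise, and write $z_2=1+\eta/c$.
The solution sets are cones under the rescaling of $t$, and they form an algebraic family in $1/c$.
It therefore suffices to treat the limit
\begin{align*}
\ord(\alpha\cdot\eta+f'_\alpha)\ge\tau_\alpha,\qquad f'_\alpha=\sum_{k\ge3}(-1)^kz_k^\alpha,
\end{align*}
and here we let all the variables range over $\cO^N$.
Use the $\beta\cdot\eta+f'_\beta$, $\beta\in T$, as coordinates in place of $|T|$ coordinates of $\eta$.
Their conditions have codimension at least $\sum_T\tau_\beta$.
When these and the other coordinates of $\eta$ are fixed, the remaining conditions describe a fiber of
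the truncated homogeneous map $(f'_\alpha-\sum_{\beta\in T}c_{\alpha\beta}f'_\beta)_{\alpha\notin T}$,
with constants $c_{\alpha\beta}$. Pass to the zero fiber.
Choose an integer vector $\omega$ with $\omega\cdot\beta>\omega\cdot\alpha$
for $\beta\in T$ and $\alpha\notin T$.
The substitution $z_{ki}\mapsto\theta^{\omega_i}z_{ki}$, $\theta\to0$,
degenerates the equations to those of $(\cA\setminus T,h-2)$.

(ii) Enlarge the domain to $z_{kN}\in1+t\cO$ and $z_{ki}\in\cO$ for $i<N$.
By Lemma \ref{lem:dil}, we may multiply the terms of the last $h''$ points by $\theta^j=1/c$.
After rescaling their first $N-1$ coordinates, the factor in $f_\alpha$ becomes $\theta^{\alpha_N}$.
The solution sets are cones under the simultaneous rescaling of $t$
and of the first $N-1$ coordinates of all points. So it suffices to treat $\theta=0$.
The equations with $\alpha_N\ge1$ then involve only the first $h'$ points.
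The automorphism $z\mapsto z_N^{1/(j-1)}z$ of the domain turns them into the equations of the first good pair.
For fixed values of these points, the equations with $\alpha_N=0$ describe a fiber for the second good pair.
The two codimensions add.
\eop

\begin{lemma}
\label{lem:good}
For $j\ge3$, let $\cA_j=\{\alpha:|\alpha|=j,\ \max_i\alpha_i\le j-2\}$,
and let $h_j$ be the largest even integer not exceeding $K_j-2N$. Then $(\cA_j,h_j)$ is good.
\end{lemma}
{\bf Proof.}
We allow every $N\ge1$, writing $K_j(N)=\binom{N-1+j}{N}$. For $N=1$ the set is empty.

Let $j=3$. Then $\cA_3$ is the set of triples in $\{1,\dots,N\}$, and $h_3\ge\binom N2$.
Split the indices into halves whose sizes differ by at most one, and call a pair within one half an edge.
Every triple contains an edge.
The remaining triples that contain a given edge are linearly independent
and are separated from the others by a hyperplane.
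We remove them by Lemma \ref{lem:moves}(i), one edge at a time.
Twice the number of edges is $\binom N2-\lfloor N/2\rfloor$.
Hence at least $2e+\lfloor N/2\rfloor$ points are left when $e$ edges are unused,
and we must order the edges so that no degree exceeds this number.

The complete graph on $a$ vertices splits into at least $a-1$ matchings of $\lfloor a/2\rfloor$ edges each.
Proceed in rounds, using one matching from each half per round,
aligned so that both halves finish in the last round.
Let the index $i$ lie in a half of size $a$, let $b$ be the size of the other half,
and suppose that $y$ unused edges contain $i$.
If $y\ge1$, the last $y-1$ rounds are untouched, and $y-1\le a-2\le b-1$. Thus
\begin{align*}
e\ge(y-1)(\lfloor a/2\rfloor+\lfloor b/2\rfloor)\ge(y-1)(b-1).
\end{align*}
The resulting inequality is trivial for $y=0$.
A remaining triple through $i$ consists either of an unused edge at $i$ and an index in the other half,
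or of $i$ and an unused edge not at $i$.
So the degree of $i$ is at most $yb+e-y\le2e+b-1\le2e+\lfloor N/2\rfloor$, as required.

Let $j\ge4$, and use induction on $j+N$.
The set $\cA_j$ omits exactly the $N^2$ exponents $(j-1)e_i+e_l$, so $\deg_i\cA_j=K_j-jN$.
This is at most $h_j-2(N-1)$, so the degree condition holds in all the following steps.
For $i=1,\dots,N-1$, remove by Lemma \ref{lem:moves}(i) the exponents with $\alpha_i=j-2$ and $\alpha_N\ge1$.
They have the form $(j-2)e_i+e_N+e_l$, so they are independent,
and the function $j\alpha_i+\alpha_N$ separates them from the others.
For what remains, the two sets in Lemma \ref{lem:moves}(ii) are contained in
$\cA_{j-1}$ in $N$ variables and in $\cA_j$ in $N-1$ variables.
The number of points needed is even and at most
\begin{align*}
2(N-1)+\{K_{j-1}(N)-2N\}+\{K_j(N-1)-2(N-1)\}=K_j(N)-2N.
\end{align*}
\eop

\subsection*{Lemmas on Real Configurations}
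Ellipsoids are centered at the origin, $\BB$ is the unit ball,
and $\|\cdot\|_R$ is the norm with unit ball $R$.
Sums and intersections of ellipsoids are identified with comparable ellipsoids.
If $\ell_1\ge\dots\ge\ell_N$ are the semi-axes of $E'$ in coordinates where $E=\BB$, put
\begin{align*}
\Theta(E,E')=\prod_{i<l}\ell_i/\ell_l.
\end{align*}
If $E'=g\BB$ in these coordinates, then $\Theta=\prod_k\|\wedge^kg\|\,\|\wedge^kg^{-1}\|$.
So $\Theta$ is symmetric and submultiplicative.
If $E\subset E'$, then $\Theta\le(|E'|/|E|)^{N-1}$. Simultaneous diagonalization gives
\begin{align}
|E+E'|\,|E\cap E'|\asymp|E|\,|E'|,\qquad
\Theta(E,E+E')\,\Theta(E+E',E')\asymp\Theta(E,E').\label{eq:mod}
\end{align}
For fixed $E$, the ellipsoids $E'$ whose $\ell_i$ lie in given dyadic ranges
fall into $O(\Theta)$ classes of mutually comparable ellipsoids.
This holds because the invariant measure on ellipsoids has density
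$\prod_{i<l}\sinh\ln(\ell_i/\ell_l)$ in the variables $\ln\ell_i$.

\begin{lemma}
\label{lem:bal}
Let a fixed number of vectors $z_k\in\mathbb{R}^N$ include two disjoint bases.
Put $\lambda_k=\max(1,\|z_k\|_R)$ and $\Psi(R)=|R|^2\prod_k\lambda_k$,
and call $R$ balanced if $\Psi(R)\lesssim\inf\Psi$.
If $R$ is balanced, there are disjoint sets $I_1,I_2$ of $N$ indices each such that
\begin{align}
|\det(z_k/\lambda_k)_{k\in I_i}|\gtrsim|R|\quad(i=1,2),\qquad
\lambda_k\lesssim1\quad(k\notin I_1\cup I_2).\label{eq:cell}
\end{align}
\end{lemma}
{\bf Proof.}
Hadamard's inequality shows that $\inf\Psi>0$.
Replace $\lambda_k$ by $(1+\|z_k\|_R^2)^{1/2}$.
For a small constant $\eta$, minimize $\ln\Psi$ plus $\eta$ times the invariant distance from $R$.
The minimizer is at distance $O(1/\eta)$ from $R$. In coordinates where it is $\BB$,
\begin{align*}
\sum_k\theta_k\hat z_k\hat z_k^\top=2\,\mathrm{Id}+O(\eta),\qquad
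\theta_k=\frac{|z_k|^2}{1+|z_k|^2},\quad\hat z_k=\frac{z_k}{|z_k|}.
\end{align*}
The pairs $(\theta_k,\hat z_k)$ range over a compact set if we allow $\theta_k\in[0,1]$.
It therefore suffices to show that, when $\eta=0$, the $\hat z_k$ include two disjoint bases
that contain every $k$ with $\theta_k=1$ and no $k$ with $\theta_k=0$.
Taking traces gives $\sum_k\theta_k=2N$ and $\sum_{k\in A}\theta_k\le2\operatorname{rank}A$ for every index set $A$.
Hence
\begin{align*}
\sum_{k\in A}\theta_k\le\min_{A'\subset A}\big(2\operatorname{rank}A'+\#(A\setminus A')\big).
\end{align*}
The right side is the rank function of the union of two copies of the linear matroid.
By Edmonds' description of the matroid polytope \c\cite[Chapters 40, 42]{Sch},
$\theta$ is a convex combination of indicators of unions of two disjoint bases.
Any union that occurs has the required property.
\eop

\medskip
A \emph{cell} consists of an ellipsoid $R$, dyadic numbers $\lambda_k\ge1$, sets $I_1,I_2$,
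and a product $\prod_k\Omega_k$ on which Eq.~\ref{eq:cell} holds.
Each $\Omega_k$ is required to be bounded, and of sufficiently small constant diameter,
in the norm of $\lambda_kR$.
Indices outside $I_1\cup I_2$ are called \emph{ordinary}.
By Lemma \ref{lem:bal}, the configurations with a given class of balanced $R$
and given dyadic sizes $\lambda_k$ are covered by $O(1)$ cells.

We use two standard consequences of Fourier inversion with Fej\'er-type kernels.
Let $f$ map a finite measure space to $\mathbb{R}^r$, let $Q$ be a box centered at the origin,
let $Q^*$ be the box with reciprocal sides, and let $|g|\le1$. Then
\begin{align}
|\{f\in y+Q\}|&\lesssim|Q|\int_{Q^*}\Big|\int e^{iP\cdot f}\Big|\,dP,\label{eq:F1}\\
|Q|\int_{Q^*}\Big|\int g\,e^{iP\cdot f}\Big|^2dP&\lesssim|\{(x,x'):f(x)-f(x')\in Q\}|.\label{eq:F2}
\end{align}
Put $v_j(z)=(z^\alpha)_{|\alpha|=j}\in\mathbb{R}^{r_j}$.
A linear change of $z$ with determinant $D$ acts on $v_j(z)$ with determinant $D^{K_j}$.

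\begin{lemma}
\label{lem:cell}
Let $j\ge3$. Consider a cell of $2N+h_j$ points in which the $\lambda_k$ and the axes of $R$ are moderate.
Suppose that $|\Omega_k|\lesssim\psi_k|\lambda_kR|$ with $\psi_k\gtrsim\lambda_k^{-N}$.
For any signs and any moderate $\delta$, the part of the cell where $|\sum_k\pm v_j(z_k)|\le\delta$ has volume
\begin{align*}
\lessapprox\delta^{r_j}|R|^{2N+h_j-K_j}\prod_k\psi_k.
\end{align*}
\end{lemma}
{\bf Proof.}
Write $h=h_j$, $r=r_j$ and $v=v_j$.
Apply Eq.~\ref{eq:F1} and change coordinates so that $R=\BB$. This produces the stated power of $|R|$.
Enlarge the range of $P$ to a large moderate cube.
Let $F_k(P)=\int_{\Omega_k}e^{iP\cdot v(z)}dz$ and $F_I=\prod_{k\in I}F_k$.
The product of the ordinary $|F_k|$ is at most the sum of their $h$-th powers.
By the Cauchy--Schwarz inequality, it suffices to show
\begin{align}
\int|F_I|^2|F_k|^h\,dP\lessapprox\prod_{i\in I}\psi_i^2\qquad(I=I_1,I_2;\ k\text{ ordinary}).\label{eq:even}
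\end{align}

By Eq.~\ref{eq:F2}, we must estimate a volume involving two copies of the basis $I$
and $h$ points of $\Omega_k$, with a small moderate tolerance that we again call $\delta$.
Fix one copy of the basis. A linear change, bounded together with its inverse, turns it into $(\lambda_ie_i)$.
Write the other copy as $\lambda_i(e_i+\kappa_i\eta_i)$, where $\kappa_i=\lambda_i^{-j}$.
The condition becomes $|\Phi|\lesssim\delta$ for the polynomial map
\begin{align*}
\Phi(\kappa,\eta,z)=\sum_{i=1}^N\frac{v(e_i+\kappa_i\eta_i)-v(e_i)}{\kappa_i}+f(z),\qquad
f(z)=\sum_{k=1}^h(-1)^kv(z_k).
\end{align*}
The fixed copy and the change of variables contribute
$\prod_i\psi_i\lambda_i^{(2-j)N}\lesssim\prod_i\psi_i^2$.
So Eq.~\ref{eq:even} follows if the admissible $(\eta,z)$ have volume $\lessapprox\delta^r$.

Since $j\ge3$, the component of $\Phi-f$ with index $(j-1)e_i+e_l$ equals
a nonzero constant times $\eta_{il}$, up to $O(|\eta|\max_i|\kappa_i\eta_i|)$.
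The $\kappa_i\eta_i$ are small, so
\begin{align}
|\eta|\lesssim|f(z)|+|\Phi|.\label{eq:boot}
\end{align}
Thus, for small cells, only a small neighborhood of a compact set of points
$\kappa^0\in[0,1]^N$, $\eta=0$, $z_1=\dots=z_h=z^0$ is relevant.

Fix such a point. For $\tau\ge1$ and $\kappa\in\cO^N$,
let $Z(\kappa)$ be the set of arcs $\eta_i\in t\cO^N$, $z_k\in z^0+t\cO^N$ with $\ord\Phi\ge\tau$.
We claim that
\begin{align}
\operatorname{codim}Z(\kappa)\ge r\tau-C.\label{eq:arc}
\end{align}
For $\kappa=0$, the variables $\eta$ solve $N^2$ of the equations.
The others are those of $(\cA_j,h)$, so Lemma \ref{lem:good} applies.
In general we may assume that no $\kappa_i$ is the zero series, since only its truncation matters.
For a positive integer $c$, consider the arcs $x_i,x_i'\in e_i+t\cO^N$ and $z_k\in z^0+t\cO^N$ with
\begin{align*}
\ord\Big(c\sum_i\kappa_i^{-1}\{v(x_i)-v(x_i')\}+f(z)\Big)\ge\tau.
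\end{align*}
By Lemma \ref{lem:dil}, their codimension does not depend on $c$.
The group $\mathrm{Id}+t\cO^{N\times N}$ preserves the conditions and moves $x_i'$ to $e_i$.
Then write $x_i=e_i+\kappa_i\eta_i/c$.
The $t$-adic form of Eq.~\ref{eq:boot} forces $\eta_i\in t\cO^N$.
So the codimension differs from that of $Z(\kappa/c)$ by a number independent of $c$,
and $\operatorname{codim}Z(\kappa)=\operatorname{codim}Z(\kappa/c)$.
Rescaling $t$ toward zero contracts every point to the constant arc and sends $\kappa$ to $\kappa(0)$.
By semicontinuity, for all but finitely many $c$,
\begin{align*}
\operatorname{codim}Z(\kappa/c)\ge\operatorname{codim}Z(\kappa(0)/c)\ge\operatorname{codim}Z(0).
\end{align*}
This proves Eq.~\ref{eq:arc}.

Now let $\kappa$ vary. The arcs through our point with $\ord\Phi\ge\tau$ and $\ord\kappa_i\ge\tau_i$
have codimension at least $r\tau+\sum_i\tau_i-C$.
Take a log resolution of $\Phi$ and $\prod\kappa_i$, defined over $\mathbb{R}$,
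and a divisor $E$ meeting the fiber over the point, with log discrepancy $A_E$.
Arcs based in that fiber with contact order $q$ along $E$ have an image of codimension $qA_E+O(1)$
\cite{Mus,ELM}. Letting $q\to\infty$ gives
$A_E\ge r\ord_E\Phi+\sum_i\ord_E\kappa_i$.
By change of variables on the resolution,
$(|\Phi|^r\prod_i|\kappa_i|)^{\gamma-1}$ is locally integrable over the reals for every $\gamma\in(0,1)$.

Consequently, the average of the volume of $\{|\Phi|\lesssim\delta\}$
over $\kappa'\in\prod_i[2^{-j}\kappa_i,\kappa_i]$ is
$O(\delta^{r(1-\gamma)}\prod_i\kappa_i^{-\gamma})$.
Applying a diagonal matrix with entries in $[1,2]$ to all the vectors
changes $\kappa$ to any such $\kappa'$, and changes $\eta$, $z$ and $\Phi$ by bounded invertible linear maps.
Hence the same bound holds at $\kappa$ itself. Since $\gamma$ is arbitrary, the lemma follows.
\eop

\medskip
Let $\mathcal{C}=\{\sqrt a(1,b):0<a\le1,\ b\in B\}$.
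For $N$ points $U=(u_1,\dots,u_N)$ of $\mathcal{C}$, put $\Delta(U)=\prod_{k<l}|b_k-b_l|$.

\begin{lemma}
\label{lem:jac}
(i) Consider the $U\in\mathcal{C}^N$ with $|\det U|^{N+1}\Delta(U)\ge D$
whose moments are prescribed within $\delta$ in degrees at most two and within $\eps$ in degree three.
They have volume $\lesssim\delta^{r_2}\eps^{NM/2}/D$.

(ii) If the convex hull of the $b_k-b_l$ contains an ellipsoid with semi-axes $\sigma_1\ge\dots\ge\sigma_M$,
then $\Delta(U)\gtrsim\prod_i\sigma_i^{N-i}$.
In particular, $\Delta(U)\gtrsim|\det U|^{N/2}$.
\end{lemma}
{\bf Proof.}
(i) The moments of degree at most two form the matrix $G=UU^\top$.
Up to a constant, $dU=|\det U|^{-1}dG\,dO$, where $dO$ is Haar measure on the orthogonal group.
The infinitesimal rotation $\dot u_k=u_l$, $\dot u_l=-u_k$ fixes $G$,
and it changes the third moment tensor at the rate $s_ks_l(b_l-b_k)^{\otimes3}$.
Contract this tensor with a unit vector $\omega$.
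We may choose $\omega$ from a fixed finite set so that
$|\omega\cdot(b_l-b_k)|\gtrsim|b_l-b_k|$ for all pairs.
The $NM/2$ matrices $(b_l-b_k)^{\otimes2}$ form a basis of the symmetric matrices.
By affine covariance, their determinant is a constant times $(|\det U|/\prod_ks_k)^N$.
The map from $U$ to $G$ and the contracted tensor therefore has Jacobian
$\gtrsim|\det U|^{N+1}\Delta(U)/\prod_ks_k\ge D$.
It is semialgebraic, so the number of regular preimages of a point is bounded. This gives (i).

(ii) Join two points when their distance is at most $c\sigma_i$, for a small constant $c$.
There are at least $i+1$ connected components,
since otherwise all the points would be within $Nc\sigma_i$ of an affine subspace of dimension $i-1$.
Hence at least $\sum_{l\le i}(N-l)$ distances exceed $c\sigma_i$. This proves the first bound.
The second follows from $\prod_i\sigma_i^{N-i}\ge(\prod_i\sigma_i)^{N/2}$, applied to the John ellipsoid.
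\eop

\subsection*{Proof of Theorem \ref{th:volume}}
{\it The lower bound.}
Fix any $J\ge1$. The parameters with $a_k\ge1/(2K)$ and $|b_k|\le\eps^{1/J}$ have mass $\gtrsim\eps^{MK/J}$.
On this set $|m_\alpha|\le\eps^{|\alpha|/J}$.
By Eq.~\ref{eq:mom}, it is covered by $O(\eps^{-\sigma})$ Hellinger balls of radius $\eps$, where
\begin{align*}
\sigma=\sum_{1\le|\alpha|\le J}(1-|\alpha|/J)=K_J/J-1.
\end{align*}
Thus $V(\eps)\gtrsim\eps^{(MK+K_J)/J-1}$.

\medskip
{\it The upper bound.}
Choose $J\ge2$ with $K_{J-1}\le K\le K_J$, and put
\begin{align*}
\rho_J=\frac{MK+K_J}{J}=r_J-\frac MJ(K_J-K).
\end{align*}
Drop the constraint $\sum a_k=1$, and let $S\subset\mathcal{C}^K$ be the set where all the moments
of degree at most $J$, including $m_0$, are within $O(\eps)$ of those of $w^*$.
Dilating $u$ by factors in $[1-\eps,1]$ shows that $\eps\,\varphi\{H_X\le\eps\}\lesssim|S|$.
It suffices to prove $|S|\lessapprox\eps^{\rho_J}$ uniformly in $w^*$.
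Together with the lower bound, this also shows that $\rho_J=\rho$.

\medskip
{\it Step 1: the case $J=2$.}
For $K\ge N$, the image of Lebesgue measure under $u\mapsto G=\sum_ku_ku_k^\top$
has the Wishart density, a constant times $(\det G)^{(K-K_2)/2}$.
So $|S|\lesssim\eps^{r_2}$ when $K=K_2$.
For smaller $K$, split the heaviest component into two of comparable weights,
with the same barycenter and with means within $\sqrt\eps$ of each other.
This changes the moments by $O(\eps)$ and multiplies the volume by $\gtrsim\eps^{M/2}$.
After $K_2-K$ splittings we obtain $|S|\lesssim\eps^{r_2-M(K_2-K)/2}$.

\medskip
{\it Step 2: fixing the second moments.}
Let $J\ge3$. Discard the configurations in which some $s_k$,
or the determinant of some $N$ of the $u_k$, is smaller than $\eps^A$ in absolute value.
Their volume is negligible for a large constant $A$.
Put $\delta=\eps^{3A}$, and subdivide the range of the moments of degree less than $J$ into boxes of side $\delta$.
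It suffices to show that each resulting part $S'$ satisfies
\begin{align}
|S'|\lessapprox\delta^{r_{J-1}}\eps^{\rho_J-r_{J-1}}.\label{eq:goal}
\end{align}
The smallest eigenvalue of $G$ is $\gtrsim\eps^{2A}$.
So on $S'$ the ellipsoid $G^{1/2}\BB$ generated by the $u_k$ is comparable to one fixed ellipsoid $R_0$.

\medskip
{\it Step 3: the case $J=3$ and $K\le K_*$, where $K_*=5N/2+1$.}
The Wishart density gives $|S'|\lesssim\delta^{r_2}|R_0|^{K-K_2}$.
Also, some $N$ points have determinant $\gtrsim|R_0|$, and the others lie in $CR_0$.
Fixing the others and applying Lemma \ref{lem:jac} gives
$|S'|\lesssim\delta^{r_2}\eps^{NM/2}|R_0|^{K-K_*}$.
Since $K_*-K_2=3N/2$, the weighted geometric mean that cancels $|R_0|$ is
$\delta^{r_2}\eps^{M(K-K_2)/3}$. This is Eq.~\ref{eq:goal}.

\medskip
{\it Step 4: cells and interpolation.}
In all the remaining cases $K>2N$.
Choose a balanced ellipsoid $R$ for each configuration $(u_k)\in S'$.
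Eq.~\ref{eq:cell} gives $R\subset CR_0$ and $|R|^2\prod\lambda_k\lesssim1$.
Hadamard's inequality for all sets of $N$ points gives $\prod\lambda_k\gtrsim(\eps^A/|R|)^{K/N}$.
Since $K/N>2$, the axes of $R$ and the $\lambda_k$ are moderate.

Cover $S'$ by cells. Refine them so that each $\Omega_k\subset\mathcal{C}$
also has small diameter in the norm of $R_0$, and so that $s_k$ stays in one dyadic range.
Keep only the cells that meet $S'$.
Every configuration in such a cell generates an ellipsoid comparable to $R_0$.
Let $\ell_1\ge\dots\ge\ell_N\gtrsim1$ be the axes of $R_0$ relative to $R$, and let $\Theta=\Theta(R,R_0)$.
There are $\lessapprox1$ dyadic choices of $\ell$, and $\lessapprox\Theta$ cells for each choice.

Fix a cell. For a polynomial $P$ of degree at most $J$, put $F_k(P)=\int_{\Omega_k}e^{iaP(b)}du$.
Let $\mathcal{P}$ be the box in which the coefficients of degree less than $J$ are at most $1/\delta$
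and those of degree $J$ are at most $1/\eps$.
For an ordinary index $k$, consider the inequality
\begin{align}
\int_{\mathcal{P}}|F_{I_1}F_{I_2}|\,|F_k|^h\,dP\lessapprox
\eps^{-(M/J)(K_J-\xi)}\,|R|^{2N+h-\xi}\,\Theta^{-1}.\label{eq:node}
\end{align}
Step 5 proves it for $(\xi,h)=(K_j,h_j)$ with $j\in\{J-1,J\}$ and $j\ge3$.
Step 6 proves it for $(\xi,h)=(K_*,0)$ when $J=3$.
All these pairs satisfy $h\le\xi-2N$.
The set of valid pairs is convex by H\"older's inequality,
and $h$ may be increased because $|F_k|\lesssim|R|$.
Hence Eq.~\ref{eq:node} holds for $(\xi,h)=(K,K-2N)$.
By Eq.~\ref{eq:F1}, the cell then contributes to $|S'|$ at most
the right side of Eq.~\ref{eq:goal} times $\eps^{-o(1)}/\Theta$.
Summing over the cells proves Eq.~\ref{eq:goal}.

For Steps 5 and 6, put $\psi(\lambda)=\prod_i\min(1,\ell_i/\lambda)$,
so that $|\Omega_k|\lesssim\psi(\lambda_k)|\lambda_kR|$.
Since the points generate $R_0$, the $i$-th largest $\lambda_k$ is $\gtrsim\ell_i$. Therefore
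\begin{align}
\prod_{k\in I_1\cup I_2}\psi(\lambda_k)\lesssim\Theta^{-1}.\label{eq:psi}
\end{align}
Within one basis $I$, the $i$-th largest $\lambda_k$ is $\lesssim\ell_i$,
because the ellipsoid of that basis lies in $CR_0$. Therefore, for $L\ge1$,
\begin{align}
\prod_{k\in I}\psi(\lambda_k/L)\lesssim L^{N(N-1)/2}\prod_{k\in I}\psi(\lambda_k).\label{eq:psiL}
\end{align}

\medskip
{\it Step 5: the pairs $(K_j,h_j)$.}
Write $h=h_j$. By Eq.~\ref{eq:psi} and the Cauchy--Schwarz inequality, it suffices to show for $I=I_1,I_2$ that
\begin{align}
\int_{\mathcal{P}}|F_I|^2|F_k|^h\,dP\lessapprox
\eps^{r_j-r_J}|R|^{2N+h-K_j}\prod_{i\in I}\psi(\lambda_i)^2.\label{eq:vertex}
\end{align}
The moments of degree at most $j$ of one point are the entries of $v_j(z)$, where $z=s^{2/j-1}u$.
On $\Omega_i$ the factor $s^{2/j-1}$ is comparable to a constant $\nu_i\ge1$, and $du\asymp\nu_i^{-N}dz$.
Fix the coefficients of $P$ of degree greater than $j$. Their range has volume $\asymp\eps^{r_j-r_J}$.
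Change coordinates so that $R=\BB$, which produces the power of $|R|$ in Eq.~\ref{eq:vertex},
and apply Eq.~\ref{eq:F2}. Put $L=\nu_k$.
What remains is at most a constant times $\delta^{-r_j}L^{-Nh}$ times the $z$-volume of
\begin{align*}
\Big\{\Big|\sum\pm v_j(z)\Big|\le\delta\Big\}.
\end{align*}
The sum is over two copies of the basis $I$, whose vectors have lengths $\asymp\nu_i\lambda_i$,
and $h$ points of $CL\BB$.

If $s_k$ is small, the last $h$ points may be longer than the bases, so we balance these $2N+h$ points afresh.
By Eq.~\ref{eq:mod}, $\Psi(E+E')\Psi(E\cap E')\lesssim\Psi(E)\Psi(E')$.
Hadamard's inequality for the two bases gives $\Psi(E)\gtrsim\Psi(\BB)$ when $E\subset\BB$.
Applied after stretching their shorter vectors to length $L$,
it gives $\Psi(E)\gtrsim\Psi(L\BB)$ when $E\supset L\BB$.
It follows that if $E$ is balanced, then so are $E+\BB$ and $\tilde R=(E+\BB)\cap L\BB$.
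Since $\BB\subset\tilde R\subset L\BB$, we have $\Theta(\BB,\tilde R)\lesssim L^{N^2/4}$.
Thus $\lessapprox L^{N^2/4}$ new cells suffice.

In a new cell, a copy of the point $i\in I$ has size $\tilde\lambda\gtrsim\nu_i\lambda_i/L$
and lies in $C\nu_iR_0$.
By Eq.~\ref{eq:mod} and $\tilde R\supset\BB$, the proportion of $\tilde\lambda\tilde R$ that it occupies is
$\lesssim\psi(\tilde\lambda/\nu_i)$.
This number is $\gtrsim\tilde\lambda^{-N}$ and $\lesssim\psi(\lambda_i/L)$.
We apply Lemma \ref{lem:cell}, noting that $|\tilde R|^{2N+h-K_j}\lesssim1$, and then Eq.~\ref{eq:psiL}.
The remaining quantity is
\begin{align*}
\lessapprox L^{-Nh+N^2/4+N(N-1)}\prod_{i\in I}\psi(\lambda_i)^2.
\end{align*}
The exponent of $L$ is negative, because $h$ is even and at least $\binom N2$, with $N\ge2$.
This proves Eq.~\ref{eq:vertex}.

\medskip
{\it Step 6: the pair $(K_*,0)$ for $J=3$.}
Let $\Delta_i$ be the infimum of $\Delta$ over the basis $I_i$ of the cell.
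The determinant of that basis is $\asymp|R|\prod_{I_i}\lambda_k$.
By Eq.~\ref{eq:F2} and Lemma \ref{lem:jac}(i),
\begin{align*}
\int_{\mathcal{P}}|F_{I_i}|^2dP\lesssim\eps^{-(M/3)(K_3-K_*)}\,
\frac{\prod_{k\in I_i}\psi(\lambda_k)}{|R|\,\Delta_i}.
\end{align*}
Since $2N-K_*=-N/2-1$, Eq.~\ref{eq:node} follows from Eq.~\ref{eq:psi} once we show
\begin{align}
\Delta_1\Delta_2\gtrsim|R|^N\Theta.\label{eq:DD}
\end{align}

Take any configuration in the cell, and let $R_i$ be the ellipsoid generated by its basis $U_i$.
Then $R\subset CR_i$, and $R_1+R_2$ is comparable to $R_0$.
Let $\bar s\lesssim1$ be the maximum of the first coordinate on $R$, and put
\begin{align*}
R^\sharp=R/\bar s,\qquad E_i=R_i+R^\sharp,\qquad\Lambda=|E_1|\,|E_2|/|R^\sharp|^2.
\end{align*}
Let $E_i'\subset\mathbb{R}^M$ be the section of $E_i$ on which the first coordinate is zero.
Choose $x\in R^\sharp$ with first coordinate one.
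The first coordinate is bounded on $E_i$, so $E_i$ is comparable to $E_i'+[-x,x]$.
Hence $|E_i|\asymp|E_i'|$, and the axes of $E_2$ relative to $E_1$
are comparable to those of $E_2'$ relative to $E_1'$ together with $1$. This gives
\begin{align*}
\Theta(E_1,E_2)\asymp\Theta(E_1',E_2')\frac{|E_1'|\,|E_2'|}{|E_1'\cap E_2'|^2}
\lesssim\Lambda\,\Theta(E_1',E_2').
\end{align*}
Submultiplicativity through $E_1$ and through $E_2$, together with Eq.~\ref{eq:mod}, now yields
\begin{align}
\Theta(R^\sharp,E_1+E_2)^2\lesssim\Lambda^{N-1}\Theta(E_1,E_2)\lesssim\Lambda^N\Theta(E_1',E_2').\label{eq:TT}
\end{align}

Since $s_k\le1$ and $s_k/\lambda_k\lesssim\bar s$,
the ellipsoid $E_i$ lies in a constant multiple of the one generated by the $(1,b_k)$, $k\in I_i$.
So $E_i'$ lies in a constant multiple of the convex hull of the differences of these $b_k$.
Write $E_i'=g_i\BB$. Lemma \ref{lem:jac}(ii) gives $\Delta(U_i)\gtrsim\prod_{k=0}^M\|\wedge^kg_i\|$. Moreover,
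\begin{align*}
\|\wedge^kg_1\|\,\|\wedge^{M-k}g_2\|\ge|\det g_2|\,\|\wedge^k(g_2^{-1}g_1)\|.
\end{align*}
Multiplying over $k=0,\dots,M$ and using Eq.~\ref{eq:TT}, we obtain
\begin{align*}
\Delta(U_1)\Delta(U_2)\gtrsim(|E_1'|\,|E_2'|)^{N/2}\,\Theta(E_1',E_2')^{1/2}
\gtrsim|R^\sharp|^N\,\Theta(R^\sharp,E_1+E_2).
\end{align*}
The axes of $E_1+E_2$ relative to $R^\sharp$ are $\asymp\max(1,\bar s\ell_i)$,
so the last factor is $\gtrsim\bar s^{N^2}\Theta$.
Since $|R^\sharp|^N=\bar s^{-N^2}|R|^N$, Eq.~\ref{eq:DD} follows, and the theorem is proved.
\eop

\end{document}
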